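# ASYMPTOTIC NORMALITY OF SMOOTHED NEAREST NEIGHBOR REGRESSION ESTIMATES WITHOUT A COPULA DENSITY

Claude

*Autonomous unpublished manuscript*

Let $X$ be a random vector in $\mathbb R^d$ with continuous marginals and an arbitrary, possibly singular, copula. We prove that the smoothed nearest neighbor estimate of $\mathbb E(Y\mid X=x)$ based on coordinatewise ranks, centered at its population version, is asymptotically normal at almost every $x$. The bandwidths need only satisfy $a_n\to0$ and $na_n^d\to\infty$. The kernel is assumed nonnegative, positive at the origin and compactly supported, with a Lipschitz gradient. The data may be independent with $\mathbb E(Y^2)<\infty$, or stationary and strongly mixing under the Doukhan–Massart–Rio condition. For $d=2$ and the kernels $(1-|t|^2)_+^p$, $p\ge1$, the conclusion holds for all such data if and only if $p\ge2$.

*AMS subject classifications.* Primary 62G08, 62E20; secondary 60F05.
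*Key words and phrases.* Nearest neighbor estimates, ranks, singular copula, strong mixing, asymptotic normality.

## Introduction and main results

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence of copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$. From the observations numbered $1,\dots,n$ we wish to estimate $m(x_0)=\mathbb E(Y\mid X=x_0)$. Write $\mu$ for the law of $X$ and $F_1,\dots,F_d$ for its marginal distribution functions, which we assume continuous. Put $F(x)=(F_1(x_1),\dots,F_d(x_d))$, and define $F_n$ likewise from the empirical marginals. The law of $F(X)$ is the copula of $X$.

For $d=1$, Yang (1981) studied the estimate

$$\tilde m_n(x_0)=(na_n)^{-1}\sum_{i=1}^nY_iK\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big),\tag{1}$$

where $K$ is a kernel and $a_n\to0$. Stute (1984) proved its asymptotic normality at $\mu$-almost every $x_0$. He assumed independent observations, $\mathbb E(Y^2)<\infty$, a compactly supported $C^2$ kernel and $na_n^3\to\infty$. No density of $X$ is needed, because $F(X)$ is uniform. His last remark points to the multivariate case and observes that the law of $F(X)$ then depends on that of $X$. We treat this case through the normalized estimate

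$$m_n(x_0)=\sum_{i=1}^nW_{ni}Y_i,\qquad W_{ni}=\frac{K((F_n(x_0)-F_n(X_i))/a_n)}{\sum_{l=1}^nK((F_n(x_0)-F_n(X_l))/a_n)},\tag{2}$$

with all weights zero if the denominator vanishes.

Fan and Liu (2015) obtained asymptotic normality of multivariate estimates of this type without marginal densities. To our knowledge, however, the existing theory requires a density for the copula. For the Nadaraya–Watson estimate, which involves no ranks, Schafgans and Zinde-Walsh (2026) admit singular designs. They need either a kernel bounded away from zero on its support or a further condition on the design.

Stute's theorem was carried over to dependent data by Yoshihara (1988), who assumed $\mathbb E|Y|^{2+\delta}<\infty$, by Mehra, Ramakrishnaiah and Sudhakara Rao (1991), and by Harel and Puri (1995). For density estimates under strong mixing, El Machkouri (2011) reached the minimal bandwidth condition, assuming continuous joint densities and $\sum r\alpha_r<\infty$.

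The difficulty with singular copulas is the following. Passing from $F$ to $F_n$ displaces the observations by about $(na_n)^{-1/2}$ bandwidths. If $d\ge2$ and the copula has a density, this is small compared with the sampling error $(na_n^d)^{-1/2}$. A singular copula may put mass of order $a_n$ into the window. Nearly all of this mass may lie at the edge, where the weights are most sensitive to displacement. We shall see that this effect is negligible almost everywhere for smooth nonnegative kernels, but can be dominant for the spherical Epanechnikov kernel.

Let $\mathcal F_r$ and $\mathcal G_r$ be the $\sigma$-fields generated by the observations with $i\le r$ and $i\ge r$, respectively. Put

$$\alpha_r=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal F_0,\ B\in\mathcal G_r\},\qquad r\ge1,$$

and $\alpha_r=1$ for $r\le0$. With $Q(u)=\inf\{y:\mathbb P(1+|Y|>y)\le u\}$, we assume

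$$\sum_{r\ge0}\int_0^{\alpha_r}Q^2(u)\,du<\infty.\tag{3}$$

This is the condition of Doukhan, Massart and Rio (1994) for the ordinary central limit theorem. For independent data it reduces to $\mathbb E(Y^2)<\infty$, and for bounded $Y$ to $\sum\alpha_r<\infty$. Finally, with $K_n=K((F(x_0)-F(X))/a_n)$, set

$$w_1=\mathbb E(K_n),\qquad w_2=\mathbb E(K_n^2),\qquad\bar m_n(x_0)=\frac{\mathbb E(YK_n)}{w_1},\qquad N_n=\frac{nw_1^2}{w_2}.$$

Thus $N_n$ is the effective number of observations at $x_0$.

**THEOREM 1.** *Assume that $F_1,\dots,F_d$ are continuous and that (3) holds. Let $K$ have compact support and a Lipschitz continuous gradient. Suppose that either*

*(i) $K\ge0$ and $K(0)>0$, the copula being arbitrary, or*

*(ii) $\int K\ne0$ and the copula has a density.*

*Then for $\mu$-almost all $x_0$ and every sequence $a_n\to0$ with $nw_2\to\infty$,*

$$N_n^{1/2}[m_n(x_0)-\bar m_n(x_0)]\to N(0,\sigma^2(x_0))\quad\text{in distribution}.\tag{4}$$

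*Here, with $\varepsilon_i=Y_i-m(X_i)$,*

$$\sigma^2(x_0)=\operatorname{Var}(Y\mid X=x_0)+2\sum_{r\ge1}\mathbb E\big(\varepsilon_0\varepsilon_r1_{\{X_r=X_0\}}\mid X_0=x_0\big),\tag{5}$$

*and the series converges absolutely. If $na_n^d\to\infty$, then $nw_2\to\infty$ for $\mu$-almost all $x_0$.*

The series in (5) vanishes unless covariate vectors are repeated exactly. Sköld and Roberts (2003) found a term of this kind in density estimation from Metropolis–Hastings chains.

**COROLLARY.** *In addition to the assumptions of Theorem 1, let $\mathbb P(X_r=X_0)=0$ for all $r\ge1$. The following hold for $\mu$-almost all $x_0$ and every sequence $a_n\to0$ with $nw_2\to\infty$.*

*(a) If $d=1$ and $\int K=1$, the condition $nw_2\to\infty$ means $na_n\to\infty$, and*

$$(na_n)^{1/2}[\tilde m_n(x_0)-\bar m_n(x_0)]\to N\Big(0,\operatorname{Var}(Y\mid X=x_0)\int K^2\Big).$$

*(b) If $\operatorname{Var}(Y\mid X=x_0)>0$ and $s_n^2=\sum_iW_{ni}^2(Y_i-m_n(x_0))^2$, then $[m_n(x_0)-\bar m_n(x_0)]/s_n\to N(0,1)$.*

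*(c) If $|m(x)-m(x_0)|\le C|F(x)-F(x_0)|^\beta$ for some $\beta>0$ and all $x$, and $N_na_n^{2\beta}\to0$, then $m(x_0)$ may replace $\bar m_n(x_0)$ in (4) and in (b).*

Since (ii) is automatic in (a), that part contains Stute's theorem, with $na_n\to\infty$ in place of $na_n^3\to\infty$ and without independence. By (b), one need not know $N_n$ or the dimension of the design.

The kernel $(1-|t|^2)_+^p$ satisfies the assumptions of Theorem 1(i) when $p\ge2$. This exponent is exact.

**THEOREM 2.** *Let $d=2$ and $K(t)=(1-|t|^2)_+^p$ with $1\le p<2$. Let $a_n\to0$ and $na_n^2\to\infty$. There are i.i.d. observations, with uniform marginals for $X$, $\mathbb E(Y^2)<\infty$ and $\operatorname{Var}(Y\mid X)=1$, such that for $\mu$-almost every $x_0$*

$$N_n^{1/2}|m_n(x_0)-\bar m_n(x_0)|\to\infty\quad\text{in probability along a subsequence}.$$

The main step in Theorem 1 is to bound the effect of the ranks by a quantity whose sum over all locations and scales is finite (Lemmas 1 and 3). For this we use martingale differences with respect to an arbitrary measure, a tool we take from nonhomogeneous harmonic analysis; see Nazarov, Treil and Volberg (2003). Lemma 2 is related to the differentiation results of Devroye (1981) and Greblicki, Krzyżak and Pawlak (1984), which concern kernels comparable to radial ones. Lemma 4 is modeled on Viennet's (1997) inequality for absolutely regular sequences and on the integrated variance bound in Rio (2017, Chapter 1). Lemma 5 combines the projective method of Dedecker and Rio (2000) with McLeish's (1974) use of the observed quadratic variation.

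## Lemmas and proofs

Almost surely $X_{ij}=F_j^{-1}(F_j(X_{ij}))$, so we may replace $X_i$ by $F(X_i)$ and $x_0$ by $F(x_0)$. From now on $\mu$ has uniform marginals and $x_0\in(0,1)^d$. After a reflection and a change of scale, which leave (2), $w_1$ and $w_2$ unchanged, $K$ vanishes outside $[-1,1]^d$ and is evaluated at

$$T_i=(X_i-x_0)/a,\qquad\hat T_i=(F_n(X_i)-F_n(x_0))/a,$$

where $a=a_n$. Put $k=na$, $Y_i^*=1+|Y_i|$ and $\eta_i=Y_i-\bar m_n$, suppressing the argument $x_0$. Then $m_n-\bar m_n=(I_1+I_2)/I_3$ whenever $I_3\neq0$, where

$$I_1=\sum_{i=1}^n\eta_iK(T_i),\qquad I_2=\sum_{i=1}^n\eta_i[K(\hat T_i)-K(T_i)],\qquad I_3=\sum_{i=1}^nK(\hat T_i).$$

Constants $C$ may depend on $x_0$ but not on $n$ or $a$. In the first two lemmas $\nu$ is any finite Borel measure on $\mathbb R^d$, and $g_B$ is the $\nu$-average of $g$ over $B$ (zero if $\nu(B)=0$).

**LEMMA 1.** *Let $g\in L^2(\nu)$. To each $x$ and $0<a<1/12$ one can assign a half-open cube $B\supset x+[-a,a]^d$ of side at most $12a$, and a number $e\ge0$, with the following properties.*

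*(a) For $\nu$-almost all $x$, as $a\to0$, we have $g_B\to g(x)$ and $e=o(\nu(x+[-ca,ca]^d))$ for every $c>0$.*

*(b) Let $\psi$ be a bounded Borel function vanishing outside $B$. Suppose that for every $l\ge0$*

$$\sum_{B'}\int_{B'}(\psi-\psi_{B'})^2d\nu\le2^{-l}\Lambda,$$

*where $B'$ runs through the $2^{ld}$ congruent subcubes of $B$. Then $[\int(g-g_B)\psi\,d\nu]^2\le4\Lambda e$.*

**PROOF.** We use the familiar one-third shift. For $\omega\in\{0,1/3\}^d$, the cubes $2^{-i}(z+(-1)^i\omega+[0,1)^d)$, $z\in\mathbb Z^d$, form nested partitions as $i=0,1,\dots$. Choose $i$ with $6a<2^{-i}\le12a$. In each coordinate, the endpoints of the two grids of level $i$ are more than $2a$ apart. Hence, for one of the finitely many $\omega$, some cube $B$ of level $i$ contains $x+[-a,a]^d$.

Fix $\omega$. Let $g_i$ be the function obtained by averaging $g$ over the cubes of level $i$, and put $d_i=g_{i+1}-g_i$. Then $g_i\to g$ almost everywhere and in $L^2(\nu)$, and $\sum\|d_i\|_2^2\le\|g\|_2^2$. For $B$ of level $i$ define

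$$e=e(B)=\sum_{l\ge0}2^{-l/2}\int_Bd_{i+l}^2\,d\nu.$$

Summing over all cubes of all levels gives $\sum_Be(B)\le4\|g\|_2^2$. If $B_i(x)$ is the cube of level $i$ containing $x$, then for each $q\ge0$

$$\int\sum_{i\ge0}\frac{e(B_i(x))}{\nu(B_{i+q}(x))}\,\nu(dx)\le2^{qd}\sum_Be(B)<\infty.$$

So the terms of the series tend to zero almost everywhere. Since $B_{i+q}(x)\subset x+[-ca,ca]^d$ when $12\cdot2^{-q}\le c$, this proves (a).

On $B$ we have $g-g_B=\sum_{l\ge0}d_{i+l}$, and $d_{i+l}$ has mean zero on each $B'$ of level $i+l$. Therefore

$$\Big|\int(g-g_B)\psi\,d\nu\Big|\le\sum_{l\ge0}\Big(2^{-l}\Lambda\int_Bd_{i+l}^2\,d\nu\Big)^{1/2}.$$

The Cauchy–Schwarz inequality now gives (b). □

**LEMMA 2.** *Let $L\ge0$ be Lipschitz and vanish outside $[-1,1]^d$, with $L(0)>0$. Put $\psi=L((\cdot-x)/a)$. If $g\in L^1(\nu)$, then for $\nu$-almost all $x$*

$$\bar g=\int g\psi\,d\nu\Big/\int\psi\,d\nu\to g(x)\quad\text{as }a\to0.$$

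*If $g\in L^2(\nu)$, then, in the notation of Lemma 1,*

$$(\bar g-g_B)^2\le Ce\Big/\int\psi\,d\nu.\tag{6}$$

**PROOF.** For $u,v$ in the same subcube $B'$ of depth $l$,

$$(\psi(u)-\psi(v))^2\le C2^{-l}(\psi(u)+\psi(v)).$$

Integrating over $B'\times B'$ shows that Lemma 1(b) applies with $\Lambda=C\int\psi\,d\nu$. This is (6). Since $L$ is bounded below near the origin, Lemma 1(a) gives the convergence for $g\in L^2(\nu)$.

For $0\le g\in L^1(\nu)$, apply this result to the measure $(1+g)\,d\nu$ and the bounded function $1/(1+g)$. We get $1/(1+\bar g)\to1/(1+g(x))$. The general case follows by linearity. □

For an integrable random variable $\xi$ put

$$\Phi(\xi)=\max_j\sup_H\big|\mathbb E\big[\xi\,\partial_jK(T_0)1_{\{T_{0j}\in H\}}\big]\big|,$$

where $H$ ranges over all half-lines. This quantity governs the effect of the ranks.

**LEMMA 3.** *Let $A$ be an integrable random variable. For $\mu$-almost all $x_0$, as $a\to0$, we have $\liminf w_2/a^d>0$ and*

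$$\mathbb E[AK^r(T_0)]/w_r\to\mathbb E(A\mid X_0=x_0),\qquad r=1,2,\tag{7}$$

$$\mathbb E[|A|1_{\{|T_{0j}|\le2\}}]=O(a),\qquad j=1,\dots,d,\tag{8}$$

$$\mathbb E\big[|A|\,(|K(T_0)|+|\nabla K(T_0)|^2)\big]=O(|w_1|),\tag{9}$$

$$\Phi(\eta_0)^2=o(aw_2).\tag{10}$$

**PROOF.** Since the marginals are uniform, (8) is Lebesgue's differentiation theorem on the line.

In case (ii), let $f$ be the density of $\mu$. At almost every $x_0$ we have $f(x_0)>0$ and

$$a^{-d}\,\mathbb E[A\phi(T_0)]\to f(x_0)\,\mathbb E(A\mid X_0=x_0)\int\phi$$

for all bounded Borel $\phi$ with compact support. This gives (7), (9) and $w_2\asymp a^d$. Moreover, $\bar m_n\to m(x_0)$ and

$$\Phi(\eta_0)\le C\,\mathbb E\big[|m(X_0)-\bar m_n|1_{[-1,1]^d}(T_0)\big]=o(a^d),$$

which gives (10).

In case (i), (7) is Lemma 2 with $L=K$ and $L=K^2$. Let $\nu$ be the sum of $\mu$ and Lebesgue measure on $[0,1]^d$. Lemma 2 for $g=d\mu/d\nu$ shows that $w_2/(w_2+a^d\int K^2)$ has a positive limit $\mu$-almost everywhere. Hence $\liminf w_2/a^d>0$.

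If $c$ is a Lipschitz constant for $\nabla K$, then $0\le K(t-\nabla K(t)/c)\le K(t)-|\nabla K(t)|^2/(2c)$. This is Glaeser's inequality $|\nabla K|^2\le2cK$. Together with (7) it yields (9).

To prove (10), apply Lemma 1 to $\nu=\mu$ and $g=m$. Let $\psi(x)=\partial_jK(t)1_{\{t_j\in H\}}$, where $t=(x-x_0)/a$. The subcubes of depth $l$ that meet the hyperplane determined by $H$ lie in a slab of $\mu$-measure at most $12a2^{-l}$. On each of the others $\psi$ oscillates by at most $C2^{-l}$, and $\mu(B)\le12a$. Thus Lemma 1(b) applies with $\Lambda=Ca$, uniformly in $H$, and

$$\Big[\int(m-m_B)\psi\,d\mu\Big]^2\le Cae.$$

By Cauchy–Schwarz and Glaeser's inequality, $(\int\psi\,d\mu)^2\le2a\,\mathbb E|\nabla K(T_0)|^2\le Caw_1$. By (6), $(m_B-\bar m_n)^2\le Ce/w_1$. Multiplying these two bounds and combining with the last display, we obtain $\Phi(\eta_0)^2\le Cae$. Finally, $e=o(w_2)$ by Lemma 1(a). □

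Lemma 3 will be used for countably many variables $A$, none depending on $x_0$ or on the bandwidths. We fix $x_0$ outside the resulting null set and assume $nw_2\to\infty$. By (7), $\bar m_n\to m(x_0)$, so $|\eta_i|\le CY_i^*$. By (9) and Cauchy–Schwarz,

$$w_2=O(|w_1|),\qquad w_1^2\le2aw_2.\tag{11}$$

In particular $n|w_1|$, $k$ and $N_n$ tend to infinity.

**LEMMA 4.** *Put $c_r=4\int_0^{\alpha_r}Q^2$. For $r,s\ge0$ there is a function $b_{r,s}\ge0$ with $\int b_{r,s}\,d\mu\le2c_{s-r}$ such that*

$$|\operatorname{Cov}(A,A')|\le\int\phi^2b_{r,s}\,d\mu$$

*whenever $\phi\ge0$ is bounded and Borel, $A$ is $\mathcal F_r$-measurable, $A'$ is $\mathcal G_s$-measurable, $|A|\le Y_0^*\phi(X_0)$ and $|A'|\le Y_s^*\phi(X_s)$.*

**PROOF.** We use two known results.

Rio's (1993) inequality says that $|\operatorname{Cov}(U,V)|\le4\int_0^\alpha Q_UQ_V$. Here $\alpha$ is the strong mixing coefficient between $U$ and $V$, and $Q_U,Q_V$ are the upper quantile functions of $|U|,|V|$.

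Grothendieck's theorem (see Pisier, 2012) concerns a real bilinear form $\mathcal B$ of norm at most $c$ on $C(S)\times C(S')$, with $S,S'$ compact. It provides probability measures $\lambda,\lambda'$ such that $|\mathcal B(f,g)|\le2c\,\lambda(f^2)^{1/2}\lambda'(g^2)^{1/2}$.

By the first result, $\mathcal B(f,g)=\operatorname{Cov}(Y_0^*f,Y_s^*g)$ has norm at most $c=c_{s-r}$ on $L^\infty(\mathcal F_r)\times L^\infty(\mathcal G_s)$. These algebras are isometrically isomorphic to spaces $C(S)$ and $C(S')$. By the second result there are positive linear functionals $\lambda,\lambda'$ of norm one on them with

$$|\mathcal B(f,g)|\le c[\lambda(f^2)+\lambda'(g^2)].$$

For continuous $\phi$ on $[0,1]^d$, the functional $\phi\mapsto c[\lambda(\phi(X_0))+\lambda'(\phi(X_s))]$ is integration against a Borel measure $\kappa$ of mass $2c$. So for $|f|,|g|\le1$ and continuous $\phi$,

$$|\mathcal B(f\phi(X_0),g\phi(X_s))|\le\int\phi^2\,d\kappa.$$

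This extends to bounded Borel $\phi$ by bounded approximation almost everywhere with respect to $\kappa+\mu$. The left side is unchanged if $\phi$ is set to zero on a $\mu$-null set. We may therefore replace $\kappa$ by its absolutely continuous part $b_{r,s}\,d\mu$. □

By (3), $b=\sum_{s\ge0}b_{0,s}$ is $\mu$-integrable. If $\xi_i$ is a given function of $(X_i,Y_i)$ with $|\xi_i|\le Y_i^*\phi(T_i)$, then

$$\operatorname{Var}\Big(\sum_{i=1}^n\xi_i\Big)\le2n\,\mathbb E[b(X_0)\phi^2(T_0)].\tag{12}$$

**LEMMA 5.** *For each $n$ let $\zeta_l=f_n(X_l,Y_l)$ be centered and square integrable. Assume that*

*(a) $n\mathbb E[\zeta_0^2\min(1,|\zeta_0|)]\to0$;*

*(b) $\sum_{1\le l\le\theta n}\zeta_l\zeta_{l+r}\to\theta v_r$ in $L^1$ for all $r\ge0$ and $0<\theta\le1$, with constants $v_r$;*

*(c) the numbers $\tau_J=\limsup_nn\sum_{s>J}\mathbb E|\zeta_0\mathbb E(\zeta_s\mid\mathcal F_0)|$, $J\ge0$, are finite and tend to zero.*

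*Then $\sum|v_r|<\infty$ and $\sum_{l=1}^n\zeta_l\to N(0,v_0+2\sum_{r\ge1}v_r)$.*

**PROOF.** Since $v_r=\lim n\mathbb E(\zeta_0\zeta_r)$, we have $\sum_{r\ge1}|v_r|\le\tau_0$. Fix $t\in\mathbb R$ and $J\geq1$, and redefine $\zeta_l=0$ for $l\le0$. Let $\chi(x)=\max(-1,\min(x,1))$, and put

$$S_l=\sum_{h\le l}\zeta_h,\qquad q_l=\zeta_l\,\chi\Big(\zeta_l+2\sum_{r=1}^J\zeta_{l-r}\Big),\qquad V_l=\sum_{h\le l}q_h,\qquad u_l=\sum_{r=0}^{2J}|\zeta_{l-r}|.$$

Call a term *negligible* if it is $O(u_l^2\min(1,u_l))$. By (a), the expected sum of such terms over $l\le n$ tends to zero. Omitting $\chi$ changes $q_l$ by a negligible term. So (b) gives $V_{\lfloor\theta n\rfloor}\to\theta v$ in probability, where $v=v_0+2\sum_{r=1}^Jv_r$.

We have $|q_l|\le2(2J+1)\sum_{r=0}^{2J}\zeta_{l-r}^2$. By (b) with $r=0$, the sums $\sum_{l\le n}|q_l|$ are therefore uniformly integrable, and the convergence of $V_{\lfloor\theta n\rfloor}$ is uniform in $\theta$. With $M=v_0+2\tau_0+1$ it follows that

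$$\mathbb E\Big[1_{\{\max_{l\le n}|V_l|>M\}}\sum_{l\le n}|q_l|\Big]\to0.\tag{13}$$

Choose $\psi\in C_c^\infty(\mathbb R)$, independent of $J$, with $\psi(x)=e^{t^2x/2}$ for $|x|\le M$. Put $U_l=e^{\mathrm itS_l}\psi(V_l)$. Since $|q_l|\le|\zeta_l|$, we have $|U_l-U_{l-1}|\le C\min(1,|\zeta_l|)$ with $C$ independent of $J$. By Taylor's formula, up to a negligible term,

$$U_l-U_{l-1}=(\mathrm it\zeta_l-t^2\zeta_l^2/2)U_{l-1}+q_le^{\mathrm itS_{l-1}}\psi'(V_{l-1}).$$

As $U_0=1$ and $\mathbb E\zeta_l=0$,

$$\mathbb E(\zeta_lU_{l-1})=\sum_{1\le h<l}\mathbb E[\zeta_l(U_h-U_{h-1})].$$

A term with $h<l-J$ is bounded by $C\,\mathbb E|\zeta_h\mathbb E(\zeta_l\mid\mathcal F_h)|$. For $l-J\le h<l$ we have $U_h-U_{h-1}=\mathrm it\zeta_hU_{l-1}+O(u_l\min(1,u_l))$. Collecting terms,

$$\limsup_n\Big|\mathbb EU_n-1-\sum_{l=1}^n\mathbb E\big[q_le^{\mathrm itS_{l-1}}(\psi'-t^2\psi/2)(V_{l-1})\big]\Big|\le C\tau_J,$$

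again with $C$ independent of $J$. The sum tends to zero by (13), because $\psi'=t^2\psi/2$ on $[-M,M]$. Since $V_n\to v$ in probability,

$$\limsup_n|e^{t^2v/2}\,\mathbb Ee^{\mathrm itS_n}-1|\le C\tau_J.$$

Now let $J\to\infty$. □

**LEMMA 6.** *$(nw_2)^{-1/2}I_1\to N(0,\sigma^2(x_0))$, and the series in (5) converges absolutely.*

**PROOF.** We apply Lemma 5 to $\zeta_l=(nw_2)^{-1/2}\eta_lK(T_l)$. These variables are centered by the definition of $\bar m_n$.

First, $\mathbb E|\zeta_0\mathbb E(\zeta_s\mid\mathcal F_0)|$ is the covariance of $\zeta_s$ with $|\zeta_0|\operatorname{sgn}\mathbb E(\zeta_s\mid\mathcal F_0)$. Lemma 4 and (7) give $\tau_J\le C\sum_{s>J}b_{0,s}(x_0)$, which proves (c).

Next, let $A_M$, $M=1,2,\dots$, be either of the sequences

$$Y_0^*Y_r^*1_{\{Y_0^*Y_r^*>M\}},\qquad Y_0^*Y_r^*1_{\{0<|X_r-X_0|<1/M\}}.$$

They are integrable and decrease to zero. Hence so do their conditional expectations given $X_0=x_0$ or $X_r=x_0$, for almost all $x_0$. By (7) and $2|K(T_0)K(T_r)|\le K^2(T_0)+K^2(T_r)$,

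$$\lim_{M\to\infty}\limsup_nw_2^{-1}\mathbb E[A_M|K(T_0)K(T_r)|]=0.\tag{14}$$

The first sequence with $r=0$ gives (a), since $nw_2\to\infty$.

The second sequence shows that the event $\{X_r\ne X_0\}$ contributes $o(1)$ to $n\mathbb E(\zeta_0\zeta_r)$. On $\{X_r=X_0\}$ we have $K(T_0)K(T_r)=K^2(T_0)$. Expanding $\eta_0\eta_r$ in powers of $\bar m_n$ and using (7), we find

$$n\mathbb E(\zeta_0\zeta_r)\to v_r=\mathbb E(\varepsilon_0\varepsilon_r1_{\{X_r=X_0\}}\mid X_0=x_0).$$

Finally, the truncated product $\zeta_l\zeta_{l+r}1_{\{Y_l^*Y_{l+r}^*\le M\}}$ is bounded by $CM(nw_2)^{-1}|K(T_l)|$. By Lemma 4 and (7), the sum of these products over $l\le\theta n$ has variance at most

$$CM^2n(nw_2)^{-2}\,\mathbb E\Big[K^2(T_0)\sum_{s\ge0}b_{r,s}(X_0)\Big]=O((nw_2)^{-1}).$$

By (14), the truncation error is small in $L^1$ for large $M$. This proves (b). □

**LEMMA 7.** *Let $\omega_i$ stand either for $\eta_i$ or for $1$. Then*

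$$\sum_{i=1}^n\omega_i[K(\hat T_i)-K(T_i)]=O_{\mathbb P}\big((n/a)^{1/2}\Phi(\omega_0)\big)+o_{\mathbb P}\big((nw_2)^{1/2}\big).$$

**PROOF.** Let $\chi_t=1_{(0,t]}$ for $t\ge0$ and $\chi_t=-1_{(t,0]}$ for $t<0$. Put

$$G_j(t)=k^{-1}\sum_{i=1}^n\chi_t(T_{ij}),\qquad\delta_j(t)=G_j(t)-t,\qquad\Delta=\max_j\sup_{|t|\le2}|\delta_j(t)|.$$

Then $G_j$ is nondecreasing and $\hat T_{ij}=G_j(T_{ij})$. For large $n$, $\delta_j$ is centered on $[-2,2]$.

*A dyadic bound.* Fix $j$ and write $\delta=\delta_j$, and $\delta(I)=\delta(v)-\delta(u)$ for $I=(u,v]$. Let $\mathcal I_l$ be the partition of $(-2,2]$ into $2^l$ equal intervals, and choose $L$ with $k\le2^L<2k$. Define

$$s_0=|\delta(-2)|,\qquad s_l^2=\sum_{I\in\mathcal I_l}\delta(I)^2\quad(1\le l\le L),\qquad s_{L+1}^2=\sum_{I\in\mathcal I_L}(|\delta(I)|+|I|)^2.$$

By (12) and (8), $\mathbb Es_l^2\le C/k$ for all $l$, and $\mathbb E\delta(t)^2\le C/k$ for $|t|\le2$.

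Let $\delta^l$ be the step function whose value on $(u,v]\in\mathcal I_l$ is $\delta(u)$. The difference $\delta^l-\delta^{l-1}$ vanishes on the left half $I$ of each interval of $\mathcal I_{l-1}$, and equals $\delta(I)$ on the right half. By monotonicity of $G_j$, we have $|\delta-\delta^L|\le|\delta(I)|+|I|$ on $I\in\mathcal I_L$. Thus $\sup_{|t|\le2}|\delta(t)|\le\sum_ls_l$, and

$$\Delta=O_{\mathbb P}(k^{-1/2}\log k).\tag{15}$$

Now let $\xi_i$ be a function of $(X_i,Y_i)$ with $|\xi_i|\le CY_i^*\phi(T_i)$. On $(-2,2]$ consider the signed measures

$$\lambda(\cdot)=\mathbb E[\xi_01_{\{T_{0j}\in\cdot\}}],\qquad\Xi(\cdot)=\sum_{i=1}^n\xi_i1_{\{T_{ij}\in\cdot\}}-n\lambda(\cdot).$$

Put $\rho^2=n\mathbb E[(b(X_0)+Y_0^{*2})\phi^2(T_0)]$, and

$$t_l^2=\sum_{I\in\mathcal I_l}\Xi(I)^2\quad(0\le l\le L),\qquad t_{L+1}^2=\sum_{I\in\mathcal I_L}(|\Xi|(I))^2,$$

where $|\Xi|$ is the total variation measure. By (12), $\mathbb Et_l^2\le C\rho^2$ for $l\le L$. The same holds for $l=L+1$. To see this, apply (12) to $|\xi_i|1_{\{T_{ij}\in I\}}$, and note that for $I\in\mathcal I_L$

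$$\big(n\mathbb E[|\xi_0|1_{\{T_{0j}\in I\}}]\big)^2\le n^2a|I|\,\mathbb E[\xi_0^21_{\{T_{0j}\in I\}}]\le4n\,\mathbb E[\xi_0^21_{\{T_{0j}\in I\}}].$$

Decomposing $\delta$ by levels and applying Cauchy–Schwarz on each level gives $|\int\delta\,d\Xi|\le\sum s_lt_l$. The increments of $\delta^2$ are at most $2\Delta$ times those of $\delta$, so also $|\int\delta^2d\Xi|\le2\Delta\sum s_lt_l$. Hence

$$\int\delta\,d\Xi=O_{\mathbb P}(\rho k^{-1/2}\log k),\qquad\int\delta^2d\Xi=O_{\mathbb P}(\rho k^{-1}\log^2k).\tag{16}$$

*The expansion.* Suppose $\Delta<1$. If $|T_{ij}|>2$ for some $j$, then $K(\hat T_i)=K(T_i)=0$ by monotonicity of $G_j$. Since $\nabla K$ is Lipschitz, it follows that for all $i$

$$K(\hat T_i)-K(T_i)=\sum_j\partial_jK(T_i)\delta_j(T_{ij})+O\Big(\sum_j\delta_j^2(T_{ij})1_{\{|T_{ij}|\le2\}}\Big).\tag{17}$$

For the remainder take $\xi_i=Y_i^*1_{\{|T_{ij}|\le2\}}$. By (8), $\rho^2=O(k)$, and $n\int\delta^2d\lambda$ has expectation $O(na/k)=O(1)$. By (16), the remainder terms contribute $O_{\mathbb P}(1)$ in all.

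For the linear term take $\xi_i=\omega_i\partial_jK(T_i)$ and $\phi=|\nabla K|$. By (9) and (11), $\rho^2=O(n|w_1|)=O((k\,nw_2)^{1/2})$. So (16) gives

$$\int\delta\,d\Xi=O_{\mathbb P}\big((nw_2)^{1/4}k^{-1/4}\log k\big)=o_{\mathbb P}\big((nw_2)^{1/2}\big).$$

There remains

$$n\int\delta\,d\lambda=a^{-1}\sum_{i=1}^n[f(T_{ij})-\mathbb Ef(T_{ij})],\qquad f(s)=\int\chi_t(s)\,\lambda(dt).$$

Up to sign, $f(s)$ is the $\lambda$-measure of a half-line, and it vanishes for $|s|>1$. Thus $|f|\le\Phi(\omega_0)1_{[-1,1]}$. By (12) and (8), the last sum, with its factor $a^{-1}$, has variance $O(n\Phi(\omega_0)^2/a)$. □

**PROOF OF THEOREM 1.** Lemma 7 and (10) give $I_2=o_{\mathbb P}((nw_2)^{1/2})$.

By (9), $\Phi(1)^2\le2a\,\mathbb E|\nabla K(T_0)|^2=O(a|w_1|)$. By (12) and (7), $\sum K(T_i)=nw_1+O_{\mathbb P}((nw_2)^{1/2})$. Lemma 7 with $\omega_i=1$ and (11) then yield

$$I_3=nw_1+O_{\mathbb P}((n|w_1|)^{1/2})=nw_1(1+o_{\mathbb P}(1)).$$

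Now (4) follows from Lemma 6. The last assertion follows from $\liminf w_2/a^d>0$. □

**PROOF OF THE COROLLARY.** (a) We use the original scaling of $K$. For large $n$ we have $w_r=a_n\int K^r$, so $N_n=k/\int K^2$. There are no ties, so $I_3/k$ is a Riemann sum for $\int K$ with mesh $1/k$. Since $F_n(x_0)\to F(x_0)\in(0,1)$ in probability, this sum covers the support of $K$ with probability tending to one. Hence $\tilde m_n=m_nI_3/k=m_n(1+O_{\mathbb P}(1/k))$, and (4) gives the assertion.

(b) By (17), (15), (8), (9) and (11),

$$\sum_iY_i^{*2}[K(\hat T_i)-K(T_i)]^2=O_{\mathbb P}(\Delta^2n|w_1|+\Delta^4k)=o_{\mathbb P}(nw_2).$$

Also $m_n-\bar m_n\to0$ in probability, and $\sum K^2(T_i)=O_{\mathbb P}(nw_2)$. The triangle inequality in $\mathbb R^n$ and $I_3/(nw_1)\to1$ give $N_ns_n^2=\sum\zeta_l^2+o_{\mathbb P}(1)$. By the proof of Lemma 6, this tends to $\operatorname{Var}(Y\mid X=x_0)$.

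(c) By (9), $|\bar m_n-m(x_0)|\le Ca^\beta\,\mathbb E|K(T_0)|/|w_1|=O(a^\beta)$. □

**PROOF OF THEOREM 2.** We arrange that almost every point lies, at infinitely many scales, in a light cell surrounded by an empty disk with a heavy arc at its rim.

*The pattern.* Let $R$ be a large integer and $\lambda=R^{1-p}$. Divide a square of side $16R+\lambda$ into columns and rows numbered $-8R,\dots,8R$. Column and row $0$ have width $\lambda$, and all others have width $1$. Choose a permutation $\pi$ of these numbers with $\pi(0)=0$,

$$\pi(i)=\lfloor((R-3)^2-i^2)^{1/2}\rfloor\quad\text{for }0.75R\le i\le0.85R,$$

and $|\pi(i)|>2R$ for all other $i$ with $|i|\le2R$. This is possible for large $R$. Indeed, the square root has derivative below $-1$ on the stated range, so the displayed values are distinct, and they lie in $[R/2,3R/4]$.

The *cells* of the pattern are the squares in column $i$ and row $\pi(i)$. We name four sets:

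- $D$ is the central cell;
- $\Gamma$ is the union of the cells with $0.75R\le i\le0.85R$;
- $S$ is the union of the cells with $1\le i\le R/2$;
- $S'$ is a union of equally many cells as in $S$, each with $|i|>2R$ and $|\pi(i)|>2R$.

The coordinate differences between a point of cell $i$ and a point of $D$ are within $1$ of $i$ and $\pi(i)$. In particular, distances from $D$ to $\Gamma$ lie in $[R-6,R-1]$.

*The distribution.* Let $R_s=R_0+\lceil s^{1/p}\rceil$ with $R_0$ a large integer, and put $\lambda_s=R_s^{1-p}$ and $\gamma_s=1/\log(s+2)$. Integers $n_1<n_2<\cdots$ will be chosen successively, each sufficiently large.

Stage $0$ has the single cell $[0,1]^2$. At stage $s$, take the pattern for $R_s$, scaled by $a_{n_s}/R_s$, and call it a *block*. Along the main diagonal of each cell of stage $s-1$, line up as many blocks as fit. The cells of these blocks, together with the smaller squares left over on the diagonals, are the cells of stage $s$. For large $n_s$ the blocks cover at least half of each diagonal.

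At every stage, the projections of the cells on either axis partition $[0,1]$ up to endpoints, and the cell sizes tend to zero. Hence there is a law $\mu$ with uniform marginals that gives each cell a mass equal to its side length.

The central cell carries the fraction $\beta_s=\lambda_s/(16R_s+\lambda_s)\asymp1/s$ of the mass of its block. Given its cell at stage $s-1$, $X$ thus falls into a central cell of stage $s$ with probability at least $\beta_s/2$. By Lévy's conditional Borel–Cantelli lemma, $\mu$-almost every $x_0$ is central at infinitely many stages.

Let $g_s=\gamma_s(1_D-\beta_s)$ on each block of stage $s$, and $g_s=0$ elsewhere. The $g_s(X)$ are martingale differences with conditional variances at most $\gamma_s^2\beta_s$, and $\sum\gamma_s^2\beta_s<\infty$. Put $Y=\sum_sg_s(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Then $\mathbb E(Y^2)<\infty$ and $\operatorname{Var}(Y\mid X)=1$.

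*Divergence.* Let $x_0$ lie in the central cell $D$ of a block of stage $s$, and write $n,a,k,R,\gamma$ for the values at this stage. Below, $c$, $C$ and the constants in $\asymp$ do not depend on $s$ or $x_0$.

Subtracting a constant from $Y$, we may assume that on this block

$$Y=\gamma1_D(X)+Y',\qquad Y'=\sum_{t>s}g_t(X)+\varepsilon.$$

The conditional second moment of $Y'$ on each cell of stage $s$ is at most $C$.

Write $T=(X-x_0)/a$. On $D$ we have $K(T)\asymp1$. On $\Gamma$ we have $K(T)\asymp R^{-p}$ and $-\partial_1K(T)\asymp R^{1-p}$. Elsewhere $\max_j|T_j|\ge2$ almost surely. Since $\mu(D)=aR^{-p}$ and $\mu(\Gamma)\asymp a$,

$$w_1\asymp w_2\asymp\mathbb E[K(T)1_D(X)]\asymp aR^{-p},\qquad-\mathbb E[\partial_1K(T)1_\Gamma(X)]\asymp aR^{1-p}.\tag{18}$$

In particular $N_n\asymp kR^{-p}$.

Let $\mathcal A$ be generated by the indices and values of the observations with $X_i\notin S\cup S'$. Let $n'$ be the number of the remaining observations, and let $Z$ of them lie in $S$. Given $\mathcal A$, $Z$ is binomial with parameters $n'$ and $1/2$. Put $z=(Z-n'/2)/k$.

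The columns of $S$ lie between those of $D$ and $\Gamma$. The columns of $S'$ do not, and neither do the rows of $S$ or $S'$ lie between the rows of $D$ and $\Gamma$. Consequently

$$\hat T_i=\tilde T_i\ \text{ for }X_i\in D,\qquad\hat T_i=\tilde T_i+(z,0)\ \text{ for }X_i\in\Gamma,$$

where the $\tilde T_i$ are $\mathcal A$-measurable. Let $\varphi(v)$ be the weighted mean of the responses in $D\cup\Gamma$ obtained by writing $v$ in place of $z$. This function is $\mathcal A$-measurable.

With $\Delta$ as in Lemma 7, the event

$$\Delta\le k^{-1/4},\qquad|z|\le k^{-1/4},\qquad n'\ge k/2\tag{19}$$

has probability $1-O(k^{-1/4})$. This follows from Chebyshev's inequality, applied for $\Delta$ on a grid of mesh about $k^{-1/4}/2$ and combined with the monotonicity of $G_j$. On (19), with $k$ large, all observations outside $D\cup\Gamma$ have weight zero, so $m_n=\varphi(z)$. Furthermore, for $|v|\le k^{-1/4}$,

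$$\varphi'(v)=\frac{\sum_{X_i\in\Gamma}(Y_i'-\varphi(v))\,\partial_1K(T_i(v))}{\sum_{X_i\in D\cup\Gamma}K(T_i(v))},$$

where $T_i(v)$ denotes the shifted argument and $|T_i(v)-T_i|\le Ck^{-1/4}$.

Consider the sums of $K(T_i(v))$ and $\partial_1K(T_i(v))$ over $D$ or $\Gamma$, with or without the factor $Y_i'$, divided by $k$. We need three estimates, in which $C_R$ depends only on $R$ and $p$.

1. Near the relevant values of $T$, both $K$ and $\partial_1K$ are Lipschitz with constant $C_R$. For large $k$, replacing $T_i(v)$ by $T_i$ thus causes an error $O_{\mathbb P}(C_Rk^{-1/4})$, uniformly in $v$.
2. After this replacement, each normalized sum has variance $O(1/k)$.
3. The sums containing $Y_i'$ then have means $O(C_Ra_{n_{s+1}}/a)$. This is because $Y'$ has mean zero on each block and each leftover square of stage $s+1$, and these have side at most $17a_{n_{s+1}}$.

The bounds are uniform in $x_0$ and in the later choices. By choosing each $n_s$ large enough, we can make all these errors smaller than any prescribed positive function of $s$, with probability at least $1-1/s$. In view of (18), we may therefore arrange that, with probability tending to one as $s\to\infty$,

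$$\varphi(v)\ge c\gamma\quad\text{and}\quad\varphi'(v)\ge c\gamma R\qquad\text{for all }|v|\le k^{-1/4}.\tag{20}$$

The event that (20) holds and $n'\ge k/2$ belongs to $\mathcal A$. On it, the conditions $|z|\le k^{-1/4}$ and $|\varphi(z)-\bar m_n|\le MN_n^{-1/2}$ confine $Z$ to an $\mathcal A$-measurable interval of length at most

$$\frac{CMk}{N_n^{1/2}\gamma R}\le\frac{CMk^{1/2}R^{p/2-1}}{\gamma}.$$

The conditional point probabilities of $Z$ are at most $Ck^{-1/2}$. Hence, for every $M$,

$$\mathbb P(N_n^{1/2}|m_n-\bar m_n|\le M)\le CMR_s^{p/2-1}\log(s+2)+o(1).$$

Since $p<2$, this tends to zero along the stages at which $x_0$ is central. □

**REMARK 1.** Theorem 1 makes no assumption on the joint law of $(X_0,X_r)$ beyond (3). Like Stute's theorem, it holds at almost every point. Results that assume smooth densities have the advantage of applying at a point specified in advance.

**REMARK 2.** The threshold $p=2$ in Theorem 2 is the point at which the inequality $|\nabla K|^2\le CK$, used in Lemma 3, begins to hold. The theorem concerns the spherical family in the plane. It does not assert that every kernel with a non-Lipschitz gradient fails.

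## REFERENCES

DEDECKER, J. and RIO, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 1–34.

DEVROYE, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* **9** 1310–1319.

DOUKHAN, P., MASSART, P. and RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

EL MACHKOURI, M. (2011). Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.* **14** 73–84.

FAN, Y. and LIU, R. (2015). Symmetrized multivariate k-NN estimators. *Econometric Rev.* **34** 828–848.

GREBLICKI, W., KRZYŻAK, A. and PAWLAK, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* **12** 1570–1575.

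HAREL, M. and PURI, M. L. (1995). Asymptotic normality of nearest neighbor regression function estimates based on nonstationary dependent observations. *Amer. J. Math. Management Sci.* **15** 255–290.

McLEISH, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

MEHRA, K. L., RAMAKRISHNAIAH, Y. S. and SUDHAKARA RAO, M. (1991). Asymptotic normality of rank nearest neighbor regression function estimators under strong mixing. *Yokohama Math. J.* **39** 49–60.

NAZAROV, F., TREIL, S. and VOLBERG, A. (2003). The Tb-theorem on non-homogeneous spaces. *Acta Math.* **190** 151–239.

PISIER, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49** 237–323.

RIO, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 587–597.

RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

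SCHAFGANS, M. and ZINDE-WALSH, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

SKÖLD, M. and ROBERTS, G. O. (2003). Density estimation for the Metropolis–Hastings algorithm. *Scand. J. Statist.* **30** 699–718.

STUTE, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.* **12** 917–926.

VIENNET, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* **107** 467–492.

YANG, S. S. (1981). Linear functions of concomitants of order statistics with applications to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* **76** 658–662.

YOSHIHARA, K. (1988). Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations. *Yokohama Math. J.* **36** 55–68.
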